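\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}

\title{A Short Proof of the Minimax Leave One Out Bound\\ for Bounded Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the leave-one-out inequality of Gao and Qian.
For $M$ real-valued experts on $n$ inputs and a loss in $[0,B]$ that is
nondecreasing in the absolute error, a single deterministic proper rule has
excess loss at most
\[
  2^{7}\left(\sqrt{\frac{Br\log M}{n}}+\frac{B\log M}{n}\right)
\]
whenever some expert has average loss at most $r$. The earlier constant was
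$2^{15}$. We keep the division into small and large loss scales and the appeal
to the Koml\'os signing theorem. At small scales, the earlier construction is
replaced by one quantile formula, checked by a pointwise comparison. At large
scales, we no longer have to follow the best expert through the deletions, and
one stopping rule and one loss estimate serve all scales.
\end{abstract}

\section{Introduction}

A table lists the predictions of $M$ experts at $n$ inputs. For each input, a
learner is shown the labels of all the other inputs and has to pick one entry
of the table. Its $n$ choices are made from $n$ different views of the sample,
and no randomness is allowed. Can their total loss stay close to that of the
best expert, whatever the labels are?

For binary labels this is a question about orienting the edges of a cube.
Haussler, Littlestone, and Warmuth~\cite{HLW} found an orientation that errs at
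most $d$ times on labelings from a class of VC dimension $d$. Mathiasen, Qian,
and Zhivotovskiy~\cite[Theorem~2]{MQZ} reached $k+O(\sqrt{kd}+d)$ errors on
labelings at distance $k$ from the class. For real labels, H{\o}gsgaard,
Rebeschini, and Wegel~\cite[Proposition~3]{HRW} bounded the leave-one-out (LOO)
loss of exponential weights. Their predictor averages the experts, and their
loss is strongly convex.

Gao and Qian~\cite[Theorem~2.2]{GQ} settled the question for every bounded
continuous loss that is nondecreasing in the absolute error and zero at zero.
With losses scaled to $[0,1]$ and best total loss $L$, their rule loses at most
$L+2^{15}(\sqrt{L\log M}+\log M)$. They run Hedge~\cite{FS} on intervals of
growing loss and remove its randomness in two ways. While the loss is
polynomial in $M$, the predictions are coordinated by a modular sum of the
labels' ranks, with exponential weights on the possible residues. Beyond that
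range, they quantize the losses of the remaining experts at dyadic levels and
round Hedge block by block. This step rests on the Koml\'os conjecture, proved
by Guo, Fang, and Lu~\cite{GFL} and then in an elementary way by Karingula and
Lovett~\cite{KL}.

We take that plan from~\cite{GQ}, and we remove neither its two cases nor its
use of the signing theorem. What we remove is most of the work inside the two
cases. There are two main changes.

First, the small-scale prediction is defined as the crossing point of two
monotone sequences, in~\eqref{eq:crossing}. It always lies between the best
available prediction and the one Hedge would have drawn, so the two losses
compare pointwise. Reduction modulo $K$ is handled by reading slightly more
than one period of the weights. These two observations replace the integer
thresholds, the comparison of tails, the fallback to a median and the analysis
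of wraparound in~\cite[Section~5.1]{GQ}.

Second, we round losses down and discard an expert as soon as its score passes
the threshold of the interval. The smallest score is then automatically at most
the best true loss, and it does not matter whether the best expert has been
discarded. The second threshold, the error bounds on prefixes, the survival
argument and the separate crossing estimate of~\cite[Section~5.2]{GQ} are no
longer needed. Since only finitely many finite tables occur, we also dispense
with countable rounding and with measurable selection.

Several devices below are older. Modular sums are standard in hat guessing
games~\cite{BHKL}, which Aggarwal et al.~\cite{AFGHIS} connected to
derandomization. Matching the quantiles of a reweighted distribution to a
prescribed law is the idea behind Horstein's feedback code~\cite{Horstein} and
posterior matching~\cite{SF}. Restarting at growing loss thresholds is the
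usual doubling trick~\cite{CFHHSW}. Rounding one binary digit at a time is the
method of Lov\'asz, Spencer, and Vesztergombi~\cite{LSV}.

\section{Problem setup}

\subsection{Settings and notations}

Throughout, $n,M\ge2$, the experts are
$\F=\{f^{(1)},\ldots,f^{(M)}\}\subseteq[0,1]^{[n]}$, and a sample $S$ consists
of labels $y_1,\ldots,y_n\in[0,1]$. As in~\cite{GQ}, call
$\psi:[0,1]\to[0,1]$ admissible when it is continuous and nondecreasing,
$\psi(0)=0$ and $B:=\psi(1)>0$. We work with the normalized quantities
\[
  \ell(x,t)=\frac{\psi(|x-t|)}{B},\qquad
  \ell_{i,a}(t)=\ell(f^{(a)}(i),t),\qquad
  L_I^*=\min_{a\in[M]}\sum_{i\in I}\ell_{i,a}(y_i)\quad(I\subseteq[n]).
\]
A deterministic proper rule $A$ is a family of Borel maps
$a_i:[0,1]^{n-1}\to[M]$. It predicts $\widehat y_i=f^{(a_i(y_{-i}))}(i)$, where
$y_{-i}=(y_j)_{j\ne i}$. Its average loss and that of the best expert are
\[
  \widehat L^{\mathrm{LOO}}_{S,\psi}(A)=\frac Bn\sum_{i=1}^n\ell(\widehat y_i,y_i),
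  \qquad
  \widehat L^*_{S,\psi}=\frac Bn L^*_{[n]}.
\]
We write $\log$ for the natural logarithm and $\Z_K$ for the integers modulo
$K$. We quote one result, the same one that is quoted in~\cite{GQ}.

\begin{theorem}[{Karingula and Lovett~\cite[Theorem~1.2]{KL}}]\label{thm:signing}
If $v_1,\ldots,v_N\in\mathbb R^d$ have Euclidean norm at most one, then
$\|\sum_j\varepsilon_jv_j\|_\infty\le36$ for some
$\varepsilon\in\{-1,1\}^N$.
\end{theorem}

\subsection{Main results}

The following is Theorem~2.2 of~\cite{GQ}, with $2^7$ in place of $2^{15}$.

\begin{theorem}[General admissible losses]\label{thm:main}
Given $n$, $\F$ and an admissible $\psi$, there is a deterministic proper rule
$A$ such that every sample $S$ satisfies
\[
  \widehat L^{\mathrm{LOO}}_{S,\psi}(A)\le\widehat L^*_{S,\psi}
  +2^{7}\left(\sqrt{\frac{B\widehat L^*_{S,\psi}\log M}{n}}
  +\frac{B\log M}{n}\right).
\]
\end{theorem}

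Together with the lower bound of Gao and Qian, it gives their Theorem~2.3.

\begin{theorem}[Minimax optimality]\label{thm:minimax}
For admissible $\psi$ and $0\le r\le B$, up to universal constants,
\[
  \sup_{|\F|=M}\ \inf_A\ \sup_{S:\,\widehat L^*_{S,\psi}\le r}
  \left(\widehat L^{\mathrm{LOO}}_{S,\psi}(A)-\widehat L^*_{S,\psi}\right)
  \asymp\min\left\{B,\ \sqrt{\frac{Br\log M}{n}}+\frac{B\log M}{n}\right\},
\]
where $A$ ranges over deterministic proper rules. The lower bound also applies
to the expected loss of randomized proper rules that know $r$.
\end{theorem}

\subsection{Proof architecture}

Section~\ref{sec:weights} bounds the mean loss of Hedge on one interval.
Section~\ref{sec:rounding} gives two ways to replace a random choice by a
deterministic one. Section~\ref{sec:proof} applies the first at small scales
and the second at large scales, and then adds up the intervals.
Section~\ref{sec:discussion} recalls the lower bound.

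\section{Exponential weights on an interval}\label{sec:weights}

Let positive weights $w_a$ give the numbers $c_a\in[0,1]$ the weighted mean
$\bar c$. For every real $\lambda$, convexity gives
$e^{\lambda c_a}\le1+(e^\lambda-1)c_a$, and hence
\begin{equation}\label{eq:exp}
  \sum_aw_ae^{\lambda c_a}\le\exp\bigl((e^\lambda-1)\bar c\bigr)\sum_aw_a .
\end{equation}

We cut $[n]$ from left to right into intervals of scales $k=0,1,2,\ldots$. The
interval $I$ of scale $k$ has the parameters
\[
  \beta=2^{-k},\qquad W=2^k\log M,\qquad R=4^k\log M,\qquad K=2^kM .
\]
Thus $W=\beta R=(\log M)/\beta$, $\ 1/2\le W\le R$, and $M/K=\beta$.

At the start of $I$, every expert has score $C_a=0$. An expert is
\emph{present} as long as $C_a\le R$. At coordinate $i$, let $p_i$ be the
probability vector on the present experts that is proportional to
$e^{-\beta C_a}$. Then add to the score of each present expert a cost
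\[
  0\le c_{i,a}\le\ell_{i,a}(y_i).
\]
Section~\ref{sec:proof} specifies the costs as functions of $i$, $y_i$, $k$ and
the present set. The interval ends when no expert is present or the sample is
exhausted. In particular, the scale, the scores and $p_i$ at coordinate $i$
depend only on $y_1,\ldots,y_{i-1}$. A score exceeds neither $R+1$ nor the
expert's true loss on $I$, so
\begin{equation}\label{eq:restart}
  L_I^*>R\qquad\text{unless $I$ is the last interval.}
\end{equation}

\begin{lemma}\label{lem:hedge}
The total mean cost $H=\sum_{i\in I}\langle p_i,c_i\rangle$ is at most
$\min\{L_I^*,R\}+5W$.
\end{lemma}

\begin{proof}
Put $m=\min\{L_I^*,R\}$. The sum of $e^{-\beta C_a}$ over the present experts
starts at $M$. By~\eqref{eq:exp} and $1-e^{-\beta}\ge\beta/(1+\beta)$,
coordinate $i$ multiplies it by at most
$\exp(-\beta\langle p_i,c_i\rangle/(1+\beta))$. Just before the last coordinate
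of $I$, the smallest score is at most $m$, so the sum is still at least
$e^{-\beta m}$. The last coordinate adds at most one to $H$. Therefore
\[
  H\le1+(1+\beta)(m+W)\le m+5W. \qedhere
\]
\end{proof}

\section{Two rounding lemmas}\label{sec:rounding}

For points $x_1\le\cdots\le x_M$ in $[0,1]$, define the \emph{rank} $\tau(t)$
of a label $t$ as the least $j$ that minimizes $|x_j-t|$. The first lemma lets
a weighted residue play the part of a random seed, although the predictor sees
the residue only after the unknown rank has been subtracted.

\begin{lemma}[Quantile rounding]\label{lem:quantile}
For all probability vectors $p$ on $[M]$ and $\mu$ on $\Z_K$, there is a map
$\phi:\Z_K\to[M]$ such that, for every $t\in[0,1]$,
\[
  \sum_{s\in\Z_K}\mu(s+\tau(t))\,\ell(x_{\phi(s)},t)
  \le\Bigl(1+\frac MK\Bigr)\sum_{j=1}^Mp_j\,\ell(x_j,t).
\]
\end{lemma}

\begin{proof}
Regard $\mu$ as a periodic function on $\Z$. The window
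$J=\{o+1,\ldots,o+K+M\}$ has average mass $1+M/K$ over $o=0,\ldots,K-1$. Take
the first $o$ for which its mass $Z$ is at most $1+M/K$. Put
\[
  F_j=p_1+\cdots+p_j,\qquad Q(u)=\min\{j:F_j\ge u\},\qquad
  G(s)=\frac1Z\sum_{\theta\in J,\ \theta>s}\mu(\theta).
\]
Represent the residues by $s=o+1,\ldots,o+K$, and define
\begin{equation}\label{eq:crossing}
  \phi(s)=\min\{j\in[M]:F_j\ge G(s+j)\}.
\end{equation}
The minimum exists because $F_M=1$.

Fix $t$ and write $\tau=\tau(t)$. The intervals
$U_s=(G(s+\tau),G(s+\tau-1)]\subseteq(0,1]$ are disjoint, and $U_s$ has length
$\mu(s+\tau)/Z$ because $s+\tau\in J$. For $u\in U_s$, the index $j=\phi(s)$
lies between $\tau$ and $Q(u)$, since $G$ is nonincreasing:
\begin{align*}
  j<\tau&\ \Longrightarrow\ F_j\ge G(s+j)\ge u\ \Longrightarrow\ Q(u)\le j,\\
  j>\tau&\ \Longrightarrow\ F_{j-1}<G(s+j-1)<u\ \Longrightarrow\ Q(u)\ge j.
\end{align*}
Hence $|x_j-t|\le\max\{|x_\tau-t|,|x_{Q(u)}-t|\}=|x_{Q(u)}-t|$. As $\psi$ is
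nonnegative and nondecreasing,
\[
  \sum_s\frac{\mu(s+\tau)}{Z}\,\ell(x_{\phi(s)},t)
  \le\int_0^1\ell(x_{Q(u)},t)\,du=\sum_{j=1}^Mp_j\,\ell(x_j,t). \qedhere
\]
\end{proof}

The second lemma is the finite case of~\cite[Lemma~4.1]{GQ} that we need, and
it has the same digit-by-digit proof. Let $E$ be a finite set, and let
$\Sigma=\prod_i\Sigma_i$ be a finite product of finite sets
$\Sigma_i\subseteq[0,1]^E$. A \emph{line} is a pair $g=(i,z_{-i})$. It consists
of the points of $\Sigma$ that agree with $z$ outside coordinate $i$.

\begin{lemma}[Rounding on lines]\label{lem:lines}
Suppose that $\sum_{c\in\Sigma_i}\|c\|_\infty^2\le D^2$ for every $i$. Let
$\mathcal G$ be a set of lines, each carrying a probability vector $p_g$ on
$E$. Then there are choices $a_g\in E$ such that, for every $z\in\Sigma$,
\[
  \sum_{i:\ g=(i,z_{-i})\in\mathcal G}
  \bigl(z_{i,a_g}-\langle p_g,z_i\rangle\bigr)\le36D .
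\]
\end{lemma}

\begin{proof}
For a line $g$ in direction $i$, let $v_{g,a}\in\mathbb R^\Sigma$ equal
$z_{i,a}$ at the points $z$ of $g$ and zero elsewhere. Then
$\|v_{g,a}-v_{g,b}\|_2\le D$. It suffices to turn every $p_g$ into a point mass
while moving $V=\sum_{g,a}p_{g,a}v_{g,a}$ by at most $36D$ in the maximum norm.
There are finitely many possible outcomes, so the families $(p_g)$ for which
this can be done form a closed set. We may thus assume that all probabilities
are multiples of $2^{-j}$ for some $j\ge1$.

In each $p_g$, an even number of entries are odd multiples of $2^{-j}$. Pair
them, and move mass $2^{-j}$ from one member of each pair to the other.
Theorem~\ref{thm:signing} chooses the directions so that $V$ moves by at most
$36D\,2^{-j}$. All probabilities are now multiples of $2^{-(j-1)}$. Repeat
until they are integers, and sum the geometric series.
\end{proof}

\section{Proof of the inequality}\label{sec:proof}

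We choose costs and predictions so that every interval satisfies
\begin{equation}\label{eq:goal}
  \Lambda_I:=\sum_{i\in I}\ell(\widehat y_i,y_i)\le L_I^*+32W .
\end{equation}

\subsection{Small scales}

Let $2^k\le M^8$, and use the true losses $c_{i,a}=\ell_{i,a}(y_i)$ as costs.
At every coordinate $i\in[n]$, sort the experts' predictions as
$x_{i,1}\le\cdots\le x_{i,M}$, breaking ties by index, and let $\tau_i$ be the
rank of $y_i$ among them.

At the start of $I$, give every $\theta\in\Z_K$ the weight $w(\theta)=1$. At
$i\in I$, obtain $\phi_i$ from Lemma~\ref{lem:quantile}, taking $\mu$
proportional to $w$, and taking for $p$ the vector $p_i$ extended by zeros and
listed in sorted order. Predict and update by
\[
  \widehat y_i=x_{i,\,\phi_i(\sum_{j\ne i}\tau_j)},\qquad
  w(\theta)\leftarrow w(\theta)
  \exp\bigl(\beta\,\ell(x_{i,\,\phi_i(\theta-\tau_i)},y_i)\bigr).
\]
The map $\phi_i$ depends only on earlier labels, so $\widehat y_i$ does not use
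$y_i$.

The residue $\theta=\sum_{j=1}^n\tau_j$ ends with weight exactly
$e^{\beta\Lambda_I}$. By~\eqref{eq:exp}, Lemma~\ref{lem:quantile} and
$M/K=\beta$, the final weights add up to at most
$K\exp((e^\beta-1)(1+\beta)H)$. We have $e^\beta-1\le\beta(1+\beta)$ and
$K\le M^9$, and Lemma~\ref{lem:hedge} gives both $H\le L_I^*+5W$ and $H\le6R$.
Hence
\[
  \Lambda_I\le(1+\beta)^2H+\frac{\log K}{\beta}
  \le H+3\beta H+9W\le L_I^*+32W .
\]

\subsection{Large scales}

Now let $2^k>M^8$. In particular, $K$ is even and $R\ge3$.

\paragraph{Step one. Round the losses down.}
Let $E$ be the present set. For a label $t$ at coordinate $i$, let $\sigma$ be
the smallest of the numbers $1,\frac12,\frac14,\ldots$ that is at least $1/n$
and at least $\max_{a\in E}\ell_{i,a}(t)$. Define
\[
  c_i^E(t)=\left(\frac\sigma K
  \left\lfloor\frac{K\ell_{i,a}(t)}{\sigma}\right\rfloor\right)_{a\in E},
\]
and use the costs $c_i=c_i^E(y_i)$. Either $\sigma<2/n$, or some present expert
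has loss above $\sigma/2$ and hence cost at least $\sigma/2$. So a present
expert's loss at $i$ exceeds its cost by at most
$\sigma/K\le\frac2K(\frac1n+\sum_{a\in E}c_{i,a})$. No score exceeds $R+1$, so
these errors add up over $I$ to at most
\begin{equation}\label{eq:floor}
  \frac2K\bigl(1+M(R+1)\bigr)\le\beta(2R+3)\le3W .
\end{equation}

Let $\Sigma_i^E$ be the range of $c_i^E$, a finite set. As $t$ increases
through the labels with a given $\sigma$, each integer
$\lfloor K\ell_{i,a}(t)/\sigma\rfloor\in\{0,\ldots,K\}$ is first nonincreasing
and then nondecreasing, so it changes at most $2K$ times. These labels
therefore produce at most $2MK+1$ vectors, and
\begin{equation}\label{eq:alphabet}
  \sum_{c\in\Sigma_i^E}\|c\|_\infty^2\le(2MK+1)\sum_{j\ge0}4^{-j}\le3MK .
\end{equation}

\paragraph{Step two. Round the weights.}
Split $I$ into maximal \emph{blocks} on which the present set is constant. The
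set only shrinks, so there are at most $M$ blocks. Consider a block that starts
at coordinate $b$ with present set $E$ and scores $(C_a)_{a\in E}$. In
$\Sigma=\prod_{i=b}^n\Sigma_i^E$, put the line $g=(i,z_{-i})$ into $\mathcal G$
if
\[
  C_a+z_{b,a}+\cdots+z_{i-1,a}\le R\qquad\text{for all }a\in E,
\]
and let $p_g$ be the exponential weights of these updated scores. Fix the
choices $(a_g)$ given by Lemma~\ref{lem:lines}, with $D=\sqrt{3MK}$
by~\eqref{eq:alphabet}.

Encode the actual labels as $z=(c_i^E(y_i))_{i=b}^n$. The line $g=(i,z_{-i})$
belongs to $\mathcal G$ exactly when $i$ is in the block, and then $p_g=p_i$
and $z_i=c_i$. At such an $i$, follow expert $a_g$. This does not use $y_i$,
since the earlier labels determine $b$, $E$ and the starting scores. On each
block, the chosen costs exceed the mean costs by at most $36D$ in total.
Since $M^2\le M^4/4<2^{k/2}/4$, the excess over all blocks is at most
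\[
  36MD=36\sqrt3\,M^2\,2^{k/2}\le9\sqrt3\cdot2^k\le23W .
\]
With~\eqref{eq:floor} and Lemma~\ref{lem:hedge}, this gives
$\Lambda_I\le H+26W\le L_I^*+31W$, which proves~\eqref{eq:goal}.

\subsection{Complete proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k$ be the scale of the last interval. Since $\sum_IL_I^*\le L^*_{[n]}$,
summing~\eqref{eq:goal} gives
\[
  \sum_{i=1}^n\ell(\widehat y_i,y_i)-L^*_{[n]}\le32\,(2^{k+1}-1)\log M .
\]
If $k=0$, the right side is $32\log M$. If $k\ge1$, then
$L^*_{[n]}>4^{k-1}\log M$ by~\eqref{eq:restart}, and the right side is at most
$128\sqrt{L^*_{[n]}\log M}$. Multiplying by $B/n$ gives the stated bound.

It remains to see that we have defined one Borel rule. A table $(a_g)$ depends
only on the scale, on $b$ and $E$, and on the starting scores. These take
finitely many values, because a score at a large scale is a sum of at most $n$
numbers from a finite set. We fix one table for each possibility before seeing
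any label. The expert followed at $i$ is then determined by finitely many
comparisons between Borel functions of $y_{-i}$.
\end{proof}

\section{Discussions}\label{sec:discussion}

For completeness we derive Theorem~\ref{thm:minimax}. The example is the one
in~\cite[Section~6]{GQ}.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bound follows from Theorem~\ref{thm:main}, since the excess never
exceeds $B$. For the lower bound, choose $q$ disjoint subsets of $[n-1]$, each
of size $d$, where
\[
  q=\min\{n-1,\lfloor\log_2M\rfloor\},\qquad
  d=\max\Bigl\{1,\Bigl\lfloor\frac{(n-1)r}{Bq}\Bigr\rfloor\Bigr\}.
\]
Let $\F$ contain the $2^q$ binary vectors that are constant on each subset and
zero elsewhere, and fill it up to size $M$ with vectors supported on coordinate
$n$. Put independent fair bits on the subsets as labels, and zeros elsewhere.
Then $\widehat L^*_{S,\psi}=0$ if $d=1$, and
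$\widehat L^*_{S,\psi}\le Bqd/n\le r$ otherwise.

On each subset, any proper rule has expected total loss $Bd/2$. The majority
bit has loss $B(d-|X|)/2$, where $X$ is a sum of $d$ independent signs. By
H\"older's inequality,
$\E|X|\ge(\E X^2)^{3/2}(\E X^4)^{-1/2}\ge\sqrt{d/3}$. As
$d\ge\max\{1,nr/(4Bq)\}$, some sample has expected excess at least
\[
  \frac{Bq\sqrt d}{2\sqrt3\,n}\ge\frac1{2\sqrt3}
  \max\left\{\frac{Bq}{n},\ \frac12\sqrt{\frac{Brq}{n}}\right\}.
\]
The claim follows from $q\ge\frac12\min\{n,\log M\}$.
\end{proof}

The proof of Theorem~\ref{thm:main} used neither the continuity of $\psi$ nor
the condition $\psi(0)=0$. The signing theorem has a single purpose in it. The
small-scale rule makes sense at every scale, where it pays
$(\log K)/\beta=W+k2^k\log2$ for not knowing the residue.
Lemma~\ref{lem:lines} is needed only to avoid the second term when $k$ is much
larger than $\log M$. We do not know whether a more elementary argument can do
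the same.

\end{document}
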